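# Decomposing Excess Risk Dynamics in General Matrix Recovery with Nearly Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Teng, Ma and Yuan bound the excess risk of training on noisy labels by the risks of training on pure signal and on pure noise. Their Decomposition Theorem assumes that the parameter trajectories already decompose, and the only non-linear model for which they verify this is diagonal. We prove a time-averaged decomposition theorem for gradient flow on a fully overparameterized matrix factorization, with non-commuting measurements and no assumption on the trajectories. For the model $UV^\top$, the restricted isometry constant need only be of order $1/\sqrt{\log(1/\alpha)}$, where $\alpha$ is the initialization scale. Consequently, early stopping recovers a rank-$r$ matrix from $O(rd\log(1/\alpha))$ Gaussian measurements at the minimax rate, with no dependence on the condition number $\kappa$. Previous small-initialization guarantees for this model require order $r^2\kappa^4d$ measurements. For the model $UU^\top$, we reduce the rank dependence from $r^2$ to $r^{4/3}$.

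## 1 Introduction

An overparameterized model can fit both signal and noise, so its generalization depends on the order in which training fits them. Teng et al. (2022) study this through the excess risk (ER) and two surrogates. The bias excess risk (BER) belongs to a run on clean labels, and the variance excess risk (VER) belongs to a run on pure noise. Their main result, the Decomposition Theorem, has the form
$$\mathrm{ER}\lesssim \mathrm{BER}+\mathrm{VER}+\text{remainder}.$$

Two obstacles limit its use. First, it assumes a *Dynamics Decomposition Condition* (DDC), which is the same type of inequality for parameter distances. They prove DDC for linear regression and for a diagonal model whose coordinates evolve separately. For general matrix recovery, their evidence is experimental. Second, existing analyses of general matrix recovery from small initialization control the measurement error in operator norm. This needs a restricted isometry constant below $1/\sqrt r$, and hence a sample size quadratic in the rank.

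We address both obstacles by following the matrix logarithm of the factors. In this coordinate, gradient flow is a mirror flow distorted by an explicit linear operator. The distortion is only logarithmic in the initialization scale, and it has a monotonicity property that handles label noise without any logarithmic loss. It is therefore enough to control the measurement error in a truncated Frobenius norm.

Our contributions are the following.

- We prove a decomposition theorem for general matrix recovery without DDC (Theorem 1). Its constants are absolute, and the surrogate risks enter through time averages.
- We bound the risk at a deterministic stopping time (Theorem 2). The bound is minimax optimal, with a sample size within one logarithm of the number of degrees of freedom (Corollary 1).
- We treat the positive semidefinite model from the experiments of Teng et al., with $\tilde O(r^{4/3}d)$ measurements (Theorem 3).

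### 1.1 Related Work

**Small initialization.** Li et al. (2018) analyze $UU^\top$ under the restricted isometry property (RIP) with $\delta\lesssim 1/(\kappa^3\sqrt r\log^2d)$, and conjecture that a constant $\delta$ suffices. With noise of variance $\nu^2$, Ding et al. (2022) obtain risk $O(\kappa^2\nu^2rd/n)$ under $\delta\lesssim1/(\kappa^2\sqrt r)$. For $UV^\top$, Soltanolkotabi et al. (2023) need $n\gtrsim r^2\kappa^6d$, and Wind (2023) needs $n\gtrsim r^2\kappa^4d$. Wind avoids the extra factor $r$ by drawing fresh samples at every step, and suggests that it is unavoidable under RIP.

**Sample size linear in the rank.** Stöger and Zhu (2025) and Li and Huang (2026) reach $n\gtrsim r\kappa^2d$ using the true rank and a spectral initialization. Stéphanovitch and Stromme (2026) reach $n\gtrsim rd$ for noiseless data using SGD with injected label noise, through a non-quantitative convergence argument. Wu and Rebeschini (2021) analyze matrix mirror descent under constant RIP, with an error that decays logarithmically in the initialization scale. They connect it to factorized gradient flow when the measurements commute.

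**Entropy potentials.** Our potentials are the matrix entropy and the hypentropy of Ghai et al. (2020), both used by Wu and Rebeschini. The hyperbolic sine parameterization appears for diagonal networks in Woodworth et al. (2020). Vaškevičius et al. (2019) prove fast rates for such networks, and Vaškevičius et al. (2020) analyze early stopping through Bregman divergences. We also use the singular value dynamics of Arora et al. (2019), the symmetric dilation used by Soltanolkotabi et al. and Wind, and spectral soft thresholding as in Koltchinskii et al. (2011). The new step is to make the potential argument work for factorized flow with non-commuting measurements.

## 2 Preliminary

**Notation.** We write $\sigma_i$ for singular values, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Let $\|E\|_{(q)}^2=\sum_{i\le q}\sigma_i(E)^2$. Scalar functions act on symmetric matrices through their eigenvalues, and $\mathrm{soft}_\tau(x)=\operatorname{sign}(x)(|x|-\tau)_+$. The letter $C$ denotes an absolute constant that may change between lines.

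**Data.** Let $\mathbb S$ be one of three spaces of $d\times d$ matrices: the symmetric matrices, the diagonal matrices, or the dilations
$$\widehat M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad M\in\mathbb R^{d_1\times d_2},\quad d=d_1+d_2.$$
Odd functions map each space into itself. We observe $y_i=\langle A_i,X^\star\rangle+\varepsilon_i$ for $i\le n$, where $A_i,X^\star\in\mathbb S$ and $\operatorname{rank}X^\star\le r$, with $1\le r\le d$. Put
$$\mathcal AX=\tfrac1{\sqrt n}(\langle A_i,X\rangle)_{i\le n},\qquad \Xi=\tfrac1n\sum_i\varepsilon_iA_i,\qquad f(X)=\tfrac1{2n}\sum_i(\langle A_i,X\rangle-y_i)^2.$$
RIP of order $q$ with constant $\delta$ means $\big|\|\mathcal AX\|^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ for all $X\in\mathbb S$ of rank at most $q$.

**Training.** Write $G_t=\nabla f(X_t)$ and $\beta=\alpha^2$. We consider gradient flow in three models.

- *Signed:* $X=\frac12(UU^\top-VV^\top)$ with $U_0=V_0=\alpha I$. Then $\dot U=-GU$ and $\dot V=GV$.
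- *Rectangular:* $M=UV^\top$, where the stacked factor $W=\binom UV$ satisfies $W_0W_0^\top=\alpha^2I$. Given rectangular data $(\tilde A_i,\tilde y_i)$, set $X=\widehat M$, $A_i=\widehat{\tilde A_i}/\sqrt2$ and $y_i=\sqrt2\tilde y_i$. Gradient flow on the rectangular least-squares loss is then $\dot W=-GW$. Dilation doubles ranks and squared Frobenius norms, and preserves RIP constants.
- *PSD:* $X=UU^\top$ with $U_0=\alpha I$ and $\dot U=-GU$, the gradient flow of $f/2$. Here $\mathbb S$ is the symmetric or diagonal space.

These are gradient flows of nonnegative polynomials. They exist for all time and are analytic, and $f(X_t)$ is nonincreasing.

Let $P=UU^\top$, or $P=WW^\top$ in the rectangular model. Then $P\succ0$ and $\dot P=-GP-PG$. With $Z=\log(P/\beta)$, we have $Z_0=0$ and
$$X=\beta\sinh Z\quad\text{(signed, rectangular)},\qquad X=\beta e^Z\quad\text{(PSD)}.\tag{1}$$
Indeed, $\beta^2P^{-1}$ solves $\dot Q=GQ+QG$ with $Q_0=\beta I$. So does $VV^\top$ in the signed model. When $G$ is a dilation, so does $DPD$ for $D=\operatorname{diag}(I_{d_1},-I_{d_2})$, and $\frac12(P-DPD)$ is the off-diagonal part of $P$. Uniqueness gives (1), and $X_t\in\mathbb S$ in every case. We henceforth regard the rectangular model as a case of the signed model.

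**Excess risk.** For isotropic measurements and centered noise, the excess square-loss risk is $\mathrm{ER}(t)=\|X_t-X^\star\|_F^2$.

**Definition 1 (BER and VER, after Teng et al.).** Let $X^b_t$ and $X^v_t$ be trained from the same initialization on the labels $\langle A_i,X^\star\rangle$ and $\varepsilon_i$, respectively. Then $\mathrm{BER}(t)=\|X_t^b-X^\star\|_F^2$ and $\mathrm{VER}(t)=\|X_t^v\|_F^2$. A bar denotes the time average
$$\overline F(T)=\frac2{T^2}\int_0^TtF(t)\,dt.$$

**Scales.** Fix any $R\ge\|X^\star\|_F+\|\varepsilon\|/\sqrt n$, and define
$$L=\log(R/\alpha^2),\qquad \zeta^2=R^2e^{-L/2}=\alpha R^{3/2},$$
$$\mathsf B_\tau=\sum_i\min\{\sigma_i(X^\star),\tau\}^2,\qquad \mathsf V_\tau=\sum_i(\sigma_i(\Xi)-\tau)_+^2.$$
Finally, write $\Delta=X-X^\star$, $Y=X^\star+\Xi$ and $E=(\mathcal A^*\mathcal A-I)\Delta$, so that
$$G=X-Y+E.\tag{2}$$

## 3 Warm-up: Decomposition under Exact Isometry

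This section motivates the statements and is not used in their proofs. If $\delta=0$ at every order, then $E=0$ and $X_t$ commutes with $Y$. In the signed model, each eigenvalue $y$ of $Y$ is learned separately through
$$\dot z=2(y-\beta\sinh z).$$
This takes time about $L/(2|y|)$. At time $T$, the flow therefore acts like a threshold at a level $\tau\asymp L/T$, which suggests the risk bound $\mathsf B_\tau+\mathsf V_\tau$.

The same equation explains why we average BER. Take $d=1$, $X^\star=1$, $T=L$, and a small fixed $\Xi=\lambda>0$. As $\alpha\to0$, both $\mathrm{BER}(T)$ and $\mathrm{VER}(T)$ tend to zero, while $\mathrm{ER}(T)\to\lambda^2$. The signal opens a direction in which noise is then fitted. Teng et al. pay for this with an additive remainder. In our theorem, $\overline{\mathrm{BER}}$ accounts for it.

## 4 Decomposition under General Measurements

**Settings.** The absolute constants $c_0,c_1$ (small) and $C_0$ (large) are fixed in the proofs, and $C_1=4/c_0$. To a level $\tau$ we associate the time
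$$T=c_0L/\tau.$$

**Assumption 1 (at level $\tau$).** We have $L\ge C_0\log(2d)$ and $\zeta\le\tau\le R$. Moreover, $\mathcal A$ satisfies RIP of order $C_0(r+\mathsf V_\tau/\tau^2)$ with constant $\delta\le1/(9\sqrt L)$.

This assumption concerns only the data and the initialization. If $\tau\ge\|\Xi\|$, the required order is $C_0r$. If RIP holds at order $d$, the assumption also covers the phase in which the noise is fitted.

**Theorem 1 (Decomposition Theorem).** *In the signed or rectangular model, suppose Assumption 1 holds at levels $\tau$ and $\tau/C_1$. Then*
$$\mathrm{ER}(T)\le C\left[\overline{\mathrm{BER}}(T)+\overline{\mathrm{VER}}(C_1T)\right]+C\alpha R^{3/2}.$$

The decomposition rests on an explicit bound.

**Theorem 2 (Risk Bound).** *In the signed or rectangular model, suppose Assumption 1 holds at level $\tau$. Then*
$$\max\{\mathrm{ER}(T),\overline{\mathrm{ER}}(T)\}\le C(\mathsf B_\tau+\mathsf V_\tau+\zeta^2).$$

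**Corollary 1 (Gaussian Measurements).** *Let $M^\star\in\mathbb R^{d_1\times d_2}$ have rank at most $r$. Let the measurement matrices have independent $N(0,1)$ entries, and let the noise be independent $N(0,\nu^2)$ with $\nu>0$. Take $R\ge3(\|M^\star\|_F+\nu)$, choose $\alpha$ so that $L=C_0\log(nR/\nu)$, and set $\tau=6\nu\sqrt{d/n}$. If $n\ge CrdL$, then with probability at least $1-3e^{-d}$,*
$$\|U_TV_T^\top-M^\star\|_F^2\lesssim\sum_i\min\Big\{\sigma_i(M^\star)^2,\frac{\nu^2d}n\Big\}+\frac{\nu^2}{n^2}\lesssim\frac{\nu^2rd}n.$$

Neither $\alpha$ nor $T$ uses the rank, and no lower bound on the nonzero singular values is needed. For noiseless data, Theorem 2 with $\tau=\zeta$ gives risk $O(r\alpha R^{3/2})$.

<u>Comparison with Teng et al.</u> Theorem 1 removes DDC and its remainder terms in $1/T$ and $1/n$, for a model with coupled coordinates. The price is the time averaging and the factor $C_1$ in the variance time. Their diagonal case study yields a rate $\tilde O(n^{-1/2})$. Corollary 1 yields the rate $n^{-1}$ for general matrices.

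<u>Comparison with matrix sensing bounds.</u> The following are sufficient Gaussian sample sizes for full-batch training from small initialization.

| Result | Model | Sample size |
|---|---|---|
| Soltanolkotabi et al. (2023) | $UV^\top$ | $r^2\kappa^6d$ |
| Wind (2023) | $UV^\top$ | $r^2\kappa^4d$ |
| **Corollary 1** | $UV^\top$ | $rdL$ |
| Ding et al. (2022) | $UU^\top$ | $r^2\kappa^4d$ |
| **Theorem 3** | $UU^\top$ | $r^{4/3}dL+rdL^2$ |

For $UV^\top$, our sample size is smaller whenever $r\kappa^4\gg L$. The risk also has no factor $\kappa^2$. It matches the oracle inequality for nuclear-norm estimators and the minimax rate of Candès and Plan (2011). The earlier results allow random initializations and explicit step sizes, whereas ours concern gradient flow from a scaled orthogonal initialization.

**Proof Sketch.** Complete proofs are in the Supplementary Materials. For symmetric $Z$, set $\Pi_v=(I+e^{vI-Z})^{-1}$, $\bar\Pi_v=I-\Pi_v$, and
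$$\Psi H=\int_{\mathbb R}(\Pi_vH\bar\Pi_v+\bar\Pi_vH\Pi_v)\,dv.$$
This is the distortion that separates the factorized flow from a mirror flow.

**Lemma 1.** *In every model, $\dot Z=-\Psi G$. On symmetric matrices, $\Psi$ has the following properties.*

*(a) It is self-adjoint, $\langle H,\Psi H\rangle\ge2\|H\|_F^2$, and $\Psi H=2H$ if $H$ commutes with $Z$.*

*(b) For nondecreasing functions $a,b$ and any symmetric $Y$, $\langle a(Y),\Psi b(Y)\rangle\ge2\langle a(Y),b(Y)\rangle$.*

*(c) If $1+\lambda_{\max}(Z)-\lambda_{\min}(Z)\le\Omega$ and $\sigma_{q+1}(H)\le\eta$, with $q\ge1$, then for every symmetric $E$,*
$$|\langle E,\Psi H\rangle|\le\tfrac12\langle H,\Psi H\rangle+2\Omega\|E\|_{(q)}^2+\Omega d^2\eta^2.$$

While $X_t$ is nearly low rank, Lemma 1 controls a matrix relative entropy and hence the accumulated error. The next lemma gives the converse: a small accumulated error keeps $X_t$ nearly low rank.

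Let $z_j$ be the eigenvalues of $Z$. Define the *height* $h_j$ to be $|z_j|$ in the signed model and $(z_j)_+$ in the PSD model. Write $u=t+1/R$.

**Lemma 2.** *Suppose $L\ge C_0\log(2d)$ and $\zeta\le\tau\le R$. Let $S$ be symmetric, with $\|Y-S\|\le3\tau$ and at most $k$ singular values above $\tau$. If at least $m\ge1$ heights are at least $L/4$ at a time $t_*\le T$, then*
$$m\le\frac k4+\frac C{L^2}\left[\int_0^{t_*}u\|X_t-S\|_F^2\,dt+\Big(\int_0^{t_*}\|E_t\|_{(m)}\,dt\Big)^2\right].$$

A continuity argument combines these two lemmas into Theorem 2. It remains to compare $\mathsf B_\tau$ and $\mathsf V_\tau$ with the surrogate runs.

**Lemma 3.** *Under the hypotheses of Theorem 2 with $\|\Xi\|\le\tau$, or those of Theorem 3 below, $\mathsf B_\tau\le C(\overline{\mathrm{ER}}(T)+\zeta^2)$.*

**Lemma 4.** *Under the hypotheses of Theorem 1, $\mathsf V_\tau\le12\,\overline{\mathrm{VER}}(C_1T)+2\zeta^2$.*

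Theorem 1 follows from Theorem 2, Lemma 4, and Lemma 3 applied to the bias run. Lemma 3 also shows that the bound is tight on average. If $\|\Xi\|\le\tau$, then
$$\overline{\mathrm{ER}}(T)+\zeta^2\asymp\overline{\mathrm{BER}}(T)+\zeta^2\asymp\mathsf B_\tau+\zeta^2.\qquad\square$$

### 4.1 Positive Semidefinite Matrix Recovery

In the PSD model, a bound on $X$ gives no lower bound on $Z$. The distortion can therefore be larger, and we need a smaller RIP constant.

**Theorem 3 (Decomposition in the PSD Model).** *Let $X^\star\succeq0$. Suppose Assumption 1 holds at a level $\tau\ge\|\Xi\|$, with $\delta\le c_1\min\{L^{-1},L^{-1/2}r^{-1/6}\}$. Then, in the PSD model,*
$$\mathrm{ER}(T)\lesssim\mathsf B_\tau+\zeta^2\lesssim\overline{\mathrm{BER}}(T)+\zeta^2.$$

No variance term appears because $\mathsf V_\tau=0$ in this range. For gradient flow, the theorem removes $\kappa$ from the condition of Li et al. (2018) and replaces $r^{-1/2}$ by $r^{-1/6}$, up to logarithms. It does not settle their conjecture of a constant $\delta$.

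**Remark.** Our results concern matrix factorization, while the conditional theorem of Teng et al. is stated for general models. Since $\delta$ depends on $L$, we cannot send $\alpha$ to zero at a fixed sample size. For Gaussian data with $n\ll d^2$, we do not cover the interpolation phase. Euler iterates converge to the flow on bounded intervals, so the risk bounds also hold for gradient descent with a sufficiently small step, but we give no explicit step size.

# Supplementary Materials

Appendix A proves the risk bounds and Corollary 1. Appendix B proves Lemmas 1–4, and Appendix C proves two auxiliary lemmas. Lemmas 1, 2, 5 and 6 do not depend on Appendix A.

We first fix $c_0\le1/80$, and then take $C_0$ large enough that $L\ge c_0^{-2}$ and $dL\le e^{L/4}$. Put $\rho=\beta e^{L/4}=Re^{-3L/4}$. For $\zeta\le\tau\le R$ and $t\le T$,
$$Ld\rho\le\zeta,\qquad L\tau d\rho\le\zeta^2,\qquad \frac1R\le T,\qquad u\le2T,\qquad\int_0^T\frac{dt}u\le L.\tag{3}$$

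By Rellich's theorem, the analytic symmetric path $Z_t$ has analytic eigenvalues $z_j$ and an analytic orthonormal eigenbasis $w_j$. Let $x_j$ be the corresponding eigenvalues of $X$. Diagonal entries such as $G_{jj}$ refer to this basis unless stated otherwise. Lemma 1 gives
$$\dot z_j=-2G_{jj}.\tag{4}$$
Call $j$ *active* if $h_j>L/4$. An inactive index has $|x_j|\le\rho$.

If $S$ has eigenpairs $(s_i,v_i)$, then $\pi_{ij}=\langle v_i,w_j\rangle^2$ is doubly stochastic, and
$$\|X-S\|_F^2=\sum_{i,j}\pi_{ij}(s_i-x_j)^2.\tag{5}$$

## A Proof of the Risk Bounds

### A.1 Proof of Theorems 2 and 3

We treat both models together. In Steps 1–4, the constant $C$ does not depend on $c_0$ or $C_0$. Set
$$K^2=\mathsf B_\tau+\mathsf V_\tau+\zeta^2,\qquad k=K^2/\tau^2,\qquad\mu=k/c_0^2,\qquad m=\lfloor\mu\rfloor+1.$$
Let $q$ be the least even integer with $q\ge m+k+r$. Since $k\le r+1+\mathsf V_\tau/\tau^2$, RIP holds at order $2q$ when $C_0$ is large. Define
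$$S=\mathrm{soft}_{3\tau}(Y),\qquad N=Y-S,\qquad H_t=X_t-S.$$
Lemmas 5 and 6 give $\|S\|\le2R$, $\operatorname{rank}S\le k$ and $\|S-X^\star\|_F\le11K$. In the PSD model, $Y\succeq-\tau I$, so $S\succeq0$.

Take $\Omega=5L$ in the signed model and $\Omega=5Lr^{1/3}$ in the PSD model. In both cases,
$$\Omega\delta^2\le1/16,\qquad\Omega d^2\rho^2\le\zeta^2.$$

**Step 1: a stopping time.** Let $t_*$ be the first time in $[0,T]$ at which one of the following occurs, with $t_*=T$ if neither does:

1. at least $m$ heights are at least $L/4$;
2. $1+\lambda_{\max}(Z)-\lambda_{\min}(Z)=\Omega$.

On $[0,t_*]$, at most $m-1\le\mu$ indices are active. Thus $\Delta_t$ and $H_t$ are $q$-compressible in the sense of Lemma 5, and
$$\|E\|_{(q)}\le\delta(\|\Delta\|_F+2\zeta)\le\delta(\|H\|_F+13K).\tag{6}$$
Since the loss is nonincreasing, $\|\mathcal A\Delta_t\|\le\|\mathcal A\Delta_0\|+2R\le CR$. Lemma 5 gives $\|X_t\|\le CR$, so all heights are at most $2L$. In the signed model, this already excludes event 2.

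**Step 2: entropy dissipation.** Define
$$\phi(x)=x\operatorname{arsinh}(x/\beta)-\sqrt{x^2+\beta^2}\quad\text{(signed)},\qquad\phi(x)=x\log(x/\beta)-x\quad\text{(PSD)}.$$
Then $\phi'(X)=Z$. Let $D_\phi(a,b)=\phi(a)-\phi(b)-\phi'(b)(a-b)\ge0$, and put
$$\Phi=\operatorname{tr}\phi(S)-\operatorname{tr}\phi(X)+\langle Z,H\rangle=\sum_{i,j}\pi_{ij}D_\phi(s_i,x_j)\ge0.$$
By (2), $G=H-N+E$. Hence
$$\dot\Phi=\langle\dot Z,H\rangle=-\langle H,\Psi H\rangle+\langle N,\Psi H\rangle-\langle E,\Psi H\rangle.$$
Both $N$ and $S$ are nondecreasing functions of $Y$. Lemma 1(a,b) gives
$$\langle N,\Psi H\rangle=2\langle N,X\rangle-\langle N,\Psi S\rangle\le2\langle N,H\rangle\le6\tau\big(\sqrt{\mu+k}\,\|H\|_F+d\rho\big).$$
The last step uses $\|N\|\le3\tau$ and the fact that $H$ has at most $\mu+k$ singular values above $\rho$. Now Lemma 1(a,c), (3) and (6) yield
$$\begin{aligned}\dot\Phi&\le-\|H\|_F^2+6\tau\sqrt{2\mu}\,\|H\|_F+\tfrac14(\|H\|_F^2+169K^2)+C\zeta^2\\&\le-\tfrac12\|H\|_F^2+C\mu\tau^2.\end{aligned}\tag{7}$$

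**Step 3: the accumulated error.** Take $a=s_i$ and $b=x_j$. Set $\gamma=0$ in the signed model, and $\gamma=(z_j)_-=\max\{-z_j,0\}$ in the PSD model. We claim that
$$\begin{aligned}D_\phi(a,b)\le{}&\tfrac u4(a-b)^2+4L|a|\mathbf 1\{u|a|\le128L\}\\&+\rho+\tfrac2u\mathbf 1\{|b|>\rho\}+2\gamma|a-b|\mathbf 1\{a\ne0\}.\end{aligned}\tag{8}$$

Suppose first that $a\ne0$ and $|a-b|\le|a|/2$. Since $\phi''(x)\le1/|x|$, we have $D_\phi(a,b)\le(a-b)^2/|a|\le|a|/4$. The first term of (8) bounds this if $u|a|>128L$, and the second does otherwise.

In the remaining case, $|a|\le2|a-b|$. The divergence equals $a(\phi'(a)-\phi'(b))$ plus $\sqrt{b^2+\beta^2}-\sqrt{a^2+\beta^2}$ in the signed model, or plus $b-a$ in the PSD model. Step 1 and $|a|\le2R$ therefore give
$$D_\phi(a,b)\le(4L+\gamma)|a|+\min\{|b|,|a-b|\}.$$
If $u|a|>128L$, then $4L|a|\le\frac u8(a-b)^2$. If $|b|>\rho$, use $|a-b|\le\frac u8(a-b)^2+2/u$. This proves (8).

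Let $\Gamma=0$ in the signed model and $\Gamma=\|Z_-\|_{(\operatorname{rank}S)}$ in the PSD model. Sum (8) against $\pi_{ij}$. By Cauchy–Schwarz, its last term contributes at most $2\Gamma\|H\|_F\le\frac u8\|H\|_F^2+8\Gamma^2/u$. Together with (7), this gives
$$\frac d{dt}(u\Phi)\le-\frac u8\|H\|_F^2+4L\sum_i|s_i|\mathbf 1\{u|s_i|\le128L\}+d\rho+\frac{2\mu+8\Gamma^2}u+Cu\mu\tau^2.$$
We integrate over $[0,t_*]$ using the following bounds.

- Each nonzero $s_i$ contributes at most $512L^2$.
- By (3), $d\rho T\le k$.
- The initial value satisfies $\Phi_0/R\le(4L\|S\|_*+d\rho)/R\le8Lk+k$.
- Our choices give $\mu L\le L^2k$ and $\mu\tau^2T^2=L^2k$.

Since $\Phi\ge0$, we obtain
$$\mathcal I:=\int_0^{t_*}u\|H\|_F^2\,dt\le CL^2k+64\int_0^{t_*}\frac{\Gamma^2}u\,dt.\tag{9}$$
Also, (3), (6) and Cauchy–Schwarz give
$$\mathcal J:=\int_0^{t_*}\|E\|_{(q)}\,dt\le\delta\big(\sqrt{L\mathcal I}+13L\sqrt k\big).\tag{10}$$

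**Step 4: neither stopping event occurs.** In the signed model, $\Gamma=0$, so
$$\mathcal I+\mathcal J^2\le CL^2k.\tag{11}$$

In the PSD model, suppose $z_j<0$. Then $x_j\le\beta\le\tau$. Since $X^\star\succeq0$ and $\|\Xi\|\le\tau$, equations (2) and (4) give $-\dot z_j\le4\tau+2|E_{jj}|$. Integrating and applying Minkowski's inequality over any $l\le q$ indices, we find
$$\|(Z_t)_-\|_{(l)}\le4\tau t\sqrt l+2\mathcal J.\tag{12}$$
Consequently,
$$\int_0^{t_*}\frac{\Gamma^2}u\,dt\le16\tau^2T^2k+8L\mathcal J^2\le CL^2k+16\delta^2L^2\mathcal I.$$
For small $c_1$, the last term is absorbed into the left side of (9). Thus (11) holds in this model too.

In the PSD model we also have $k\le2r$, so (10) gives $\mathcal J\le C\delta L^{3/2}\sqrt r\le Cc_1Lr^{1/3}$. Taking $l=1$ in (12),
$$1+\lambda_{\max}(Z)-\lambda_{\min}(Z)\le3L+Cc_1Lr^{1/3}<\Omega.$$
This excludes event 2.

If event 1 occurred in either model, Lemma 2 and (11) would give $m\le C_2k$, with $C_2$ independent of $c_0$. Choose $c_0$ so that $c_0^{-2}\ge C_2$. This contradicts $m>k/c_0^2$. Hence $t_*=T$, and all the preceding bounds hold on $[0,T]$.

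**Step 5: the final time.** The constant $c_0$ is now fixed and may be absorbed into $C$. Since $L^2k/T^2=K^2/c_0^2$, (11) and Lemma 6 give $\overline{\mathrm{ER}}(T)\le CK^2$. In particular, $\|\Delta_{t_1}\|_F\le CK$ for some $t_1\le T$.

Let $D=X_T-X_{t_1}$. It has at most $2\mu$ singular values above $2\rho$. Splitting off $\mathrm{soft}_\tau(\Xi)$ gives
$$\langle\Xi,D\rangle\le\sqrt{\mathsf V_\tau}\,\|D\|_F+\tau\|D\|_*\le CK\|D\|_F+2\zeta^2.$$
Moreover, $f(X)-f(X^\star)=\frac12\|\mathcal A\Delta\|^2-\langle\Xi,\Delta\rangle$. Thus $f(X_T)\le f(X_{t_1})$ implies
$$\|\mathcal A\Delta_T\|^2\le\|\mathcal A\Delta_{t_1}\|^2+2\langle\Xi,D\rangle\le CK^2+CK\|\Delta_T\|_F.$$
By Lemma 5, $\|\Delta_T\|_F\le CK$. This proves Theorem 2 and the first inequality of Theorem 3. The second is Lemma 3 applied to the bias run. $\square$

### A.2 Proof of Corollary 1

Gaussian measurements satisfy RIP of order $q$ with constant $\delta$, with probability at least $1-e^{-d}$, whenever $n\ge Cqd/\delta^2$ (Candès and Plan, 2011; Dirksen, 2016). So $n\ge CrdL$ gives the required RIP at order $O(r)$.

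With probability at least $1-e^{-n/2}$, the original noise vector has norm at most $2\nu\sqrt n$. Conditionally on that vector, $\Xi$ is the dilation of a standard Gaussian matrix multiplied by at most $2\nu/\sqrt n$. This Gaussian matrix has operator norm at most $\sqrt{d_1}+\sqrt{d_2}+\sqrt{2d}\le3\sqrt d$, with probability at least $1-e^{-d}$.

On these events, $R$ is admissible and $\mathsf V_\tau=0$. The choice of $L$ gives $L\ge C_0\log(2d)$ and $\zeta\le\nu/n\le\tau\le R$. Apply Theorem 2. $\square$

## B Proof of the Lemmas

### B.1 Proof of Lemma 1

Substituting $e^v$ as the integration variable gives
$$\int_{\mathbb R}\frac{e^a}{e^a+e^v}\,\frac{e^v}{e^b+e^v}\,dv=\frac{a-b}{1-e^{b-a}},\tag{13}$$
with value $1$ when $a=b$. In an eigenbasis of $Z$, the operator $\Psi$ therefore multiplies entry $(i,j)$ by
$$(z_i-z_j)\coth\frac{z_i-z_j}2\ge2,$$
with value $2$ when $z_i=z_j$. This proves (a).

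Write $p_i=\beta e^{z_i}$. The derivative of the matrix logarithm multiplies $\dot P_{ij}=-(p_i+p_j)G_{ij}$ by the divided difference $(z_i-z_j)/(p_i-p_j)$. This gives $\dot Z=-\Psi G$.

For (b), work in an eigenbasis of $Y$, where $A=a(Y)$ and $B=b(Y)$ have diagonal entries $a_i$ and $b_i$. For $\Pi=\Pi_v$,
$$\operatorname{tr}(A\Pi B\bar\Pi)=\operatorname{tr}(AB\Pi\bar\Pi)+\frac12\sum_{i,j}\Pi_{ij}^2(a_i-a_j)(b_i-b_j).$$
The sum is nonnegative. Integrate, and use $\int\Pi_v\bar\Pi_v\,dv=I$ from (13).

For (c), put $\omega_v=\|\Pi_v\|\|\bar\Pi_v\|$ and $g_v=\|\Pi_v^{1/2}H\bar\Pi_v^{1/2}\|_F$. Apply (13) to the extreme eigenvalues of $Z$, and use $x/(1-e^{-x})\le1+x$. Together with the definition of $\Psi$, this gives
$$\int\omega_v\,dv\le\Omega,\qquad\int g_v^2\,dv=\tfrac12\langle H,\Psi H\rangle.$$
The matrix $\Pi_vH\bar\Pi_v$ has Frobenius norm at most $\sqrt{\omega_v}\,g_v$. Its singular values after the first $q$ are at most $\omega_v\eta$. Von Neumann's trace inequality and Cauchy–Schwarz yield
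$$\begin{aligned}|\langle E,\Psi H\rangle|&\le2\|E\|_{(q)}\int(\sqrt{\omega_v}\,g_v+\omega_vd\eta)\,dv\\&\le2\|E\|_{(q)}\Big(\sqrt{\Omega\langle H,\Psi H\rangle/2}+\Omega d\eta\Big).\end{aligned}$$
Two applications of $2xy\le x^2+y^2$ finish the proof. $\square$

### B.2 Proof of Lemma 2

Consider the locally Lipschitz function
$$F(t)=\max_{|\Lambda|=m}\sum_{j\in\Lambda}\min\{h_j(t),L/4\}.$$
It satisfies $F(0)=0$ and $F(t_*)=mL/4$. Almost everywhere, its derivative equals that of a maximizing sum, and active indices contribute zero to that derivative. By (4),
$$\dot F\le2\sum_{j\in\Lambda_t}|G_{jj}|$$
for a set $\Lambda_t$ of at most $m$ inactive indices. Since $G=X-S-(Y-S)+E$,
$$\sum_{j\in\Lambda_t}|G_{jj}|\le m(\rho+3\tau)+\sqrt m\,\|E\|_{(m)}+\sum_{j\in\Lambda_t}\sum_i\pi_{ij}|s_i|.$$
Split the last sum into three parts.

- The terms with $|s_i|\le\tau$ contribute at most $m\tau$.
- The terms with $\tau<|s_i|\le L/(128u)$ have total time integral at most $kL/128$.
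- For every other term, $|x_j|\le\rho\le|s_i|/2$. Hence $|s_i|\le4(s_i-x_j)^2/|s_i|\le512u(s_i-x_j)^2/L$. By (5), these terms contribute at most $512u\|X-S\|_F^2/L$.

Let $I_*=\int_0^{t_*}u\|X-S\|_F^2\,dt$ and $J_*=\int_0^{t_*}\|E\|_{(m)}\,dt$. Integration gives
$$\frac{mL}8\le5c_0mL+\frac{kL}{128}+\frac{512I_*}L+\sqrt m\,J_*.$$
Use $5c_0\le1/16$ and $\sqrt m\,J_*\le mL/32+8J_*^2/L$, and rearrange. The resulting constant does not depend on $c_0$. $\square$

### B.3 Proof of Lemma 3

Let $k_b=\mathsf B_\tau/\tau^2$ and $m_b=\lfloor k_b/2\rfloor+1$. By Appendix A.1, (6) holds on $[0,T]$ with $q\ge m_b$.

Suppose first that fewer than $m_b$ heights are at least $L/4$ at every $t\le T$. Then $\sigma_{m_b}(X_t)\le\rho$, whereas
$$\sum_{i\ge m_b}\sigma_i(X^\star)^2\ge\mathsf B_\tau-(m_b-1)\tau^2\ge\mathsf B_\tau/2.$$
Mirsky's singular value inequality gives $\|\Delta_t\|_F\ge\sqrt{\mathsf B_\tau/2}-\zeta$ for all $t\le T$, which proves the claim.

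Otherwise, apply Lemma 2 with $S=X^\star$, $k=k_b$ and $m=m_b$. Put $I_b=\int_0^Tu\|\Delta\|_F^2\,dt$. By (3) and (6),
$$\Big(\int_0^T\|E\|_{(m_b)}\,dt\Big)^2\le\delta^2\big(\sqrt{LI_b}+2\zeta T\big)^2\le I_b+\zeta^2T^2.$$
Since $m_b>k_b/2$, Lemma 2 gives $\mathsf B_\tau\le C(I_b/T^2+\zeta^2)$.

It remains to replace the weight $u$ by $t$. For $t\ge1/R$, we have $u\le2t$. For $t\le1/R$, Lemma 5 gives $\|G_t\|\le2\sqrt{2f(X_0)}\le CR$. By (4), no index is then active, so $\big|\|\Delta_t\|_F-\|X^\star\|_F\big|\le\zeta$. Therefore
$$\int_0^{1/R}u\|\Delta\|_F^2\,dt\le C\int_0^{1/R}t\|\Delta\|_F^2\,dt+C\zeta^2/R^2.$$
Since $1/R\le T$, we conclude that $I_b/T^2\le C(\overline{\mathrm{ER}}(T)+\zeta^2)$. $\square$

### B.4 Proof of Lemma 4

Consider the variance run, for which $G=X-\Xi+E$. Let $\tau'=\tau/C_1$, $T'=C_1T=4L/\tau$ and $Q=\mathrm{soft}_\tau(\Xi)$. Then
$$\|Q\|_F^2=\mathsf V_\tau,\qquad\langle Q,\Xi-Q\rangle=\tau\|Q\|_*,\qquad\operatorname{rank}Q\le\mathsf V_{\tau'}/\tau'^2.$$
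Apply Appendix A.1 to this run at level $\tau'$. On $[0,T']$, it gives $\|Z\|\le2L$ and $\|E\|_{(q)}\le\delta(\|X\|_F+2\zeta)$, with $q\ge\operatorname{rank}Q$. Lemma 1, with $\Omega=5L$ and $\eta=0$, now yields
$$\begin{aligned}\frac d{dt}\langle Q,Z\rangle&=\langle Q,\Psi Q\rangle+\langle Q,\Psi(\Xi-Q)\rangle-2\langle Q,X\rangle-\langle E,\Psi Q\rangle\\&\ge\mathsf V_\tau+2\tau\|Q\|_*-2\langle Q,X\rangle-10L\|E\|_{(q)}^2\\&\ge\tfrac12\mathsf V_\tau+2\tau\|Q\|_*-3\|X\|_F^2-\zeta^2.\end{aligned}$$
Integrate over $[T'/2,T']$. The left side integrates to at most $4L\|Q\|_*=\tau T'\|Q\|_*$, which cancels the nuclear-norm term. Hence
$$\tfrac12\mathsf V_\tau\le\zeta^2+\frac6{T'}\int_{T'/2}^{T'}\mathrm{VER}(t)\,dt\le\zeta^2+6\,\overline{\mathrm{VER}}(T').\qquad\square$$

## C Auxiliary Lemmas

Call $D$ *$q$-compressible* if $D=D_0+D_1$ with $D_0,D_1\in\mathbb S$, $\operatorname{rank}D_0\le q$ and $\|D_1\|\le\rho$. The next lemma collects standard consequences of RIP.

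**Lemma 5.** *Let $q\ge2$ be even, and suppose RIP holds at order $2q$ with $\delta\le1/2$. Then $\|\mathcal A^*w\|\le2\|w\|$ for every $w$. Every $q$-compressible $D$ satisfies*
$$\|(\mathcal A^*\mathcal A-I)D\|_{(q)}\le\delta(\|D\|_F+2d\rho),\qquad\tfrac12\|D\|_F-3d\rho\le\|\mathcal AD\|\le2\|D\|_F+4d\rho.$$

**Proof.** For $E\in\mathbb S$, the norm $\|E\|_{(q)}$ is the maximum of $\langle E,F\rangle$ over $F\in\mathbb S$ with $\operatorname{rank}F\le q$ and $\|F\|_F=1$. Evenness of $q$ ensures this for dilations. The bound on $\mathcal A^*$ follows.

For $F,F'\in\mathbb S$ of rank at most $q$, polarization gives
$$|\langle(\mathcal A^*\mathcal A-I)F,F'\rangle|\le\delta\|F\|_F\|F'\|_F.$$
The matrix $D_1$ is a sum of elements of $\mathbb S$ of rank at most two, whose Frobenius norms sum to at most $d\rho$. Apply RIP and the last inequality to $D_0$ and to each of these summands, and use $\big|\|D_0\|_F-\|D\|_F\big|\le d\rho$. $\square$

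**Lemma 6.** *With $K$ and $k$ as in Appendix A.1, the matrix $S=\mathrm{soft}_{3\tau}(Y)$ satisfies $\operatorname{rank}S\le k$ and $\|S-X^\star\|_F\le11K$.*

**Proof.** Let $X'$ retain the eigenvalues of $X^\star$ of modulus above $\tau$, and let $\Xi'$ retain those of $\Xi$ of modulus above $2\tau$. Then $Y'=X'+\Xi'$ satisfies
$$\operatorname{rank}Y'\le\frac{\mathsf B_\tau+\mathsf V_\tau}{\tau^2}\le k,\qquad\|Y-Y'\|\le3\tau,\qquad\|Y'-X^\star\|_F\le\sqrt{\mathsf B_\tau}+2\sqrt{\mathsf V_\tau}\le\sqrt5K.$$
Weyl's inequality gives $\operatorname{rank}S\le k$. Thus $S-Y'$ has rank at most $2k$ and operator norm at most $6\tau$, and
$$\|S-X^\star\|_F\le(6\sqrt2+\sqrt5)K\le11K.\qquad\square$$
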